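# Quadratic Convergence and Iteration Counts of Policy Iteration in Discretized, Strongly Concave Growth Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy iteration for growth models with a strongly concave return function and discount factor $\beta$, discretized by piecewise linear interpolation on a grid of size $h$. Santos and Rust [*SIAM J. Control Optim.*, 42 (2004), pp. 2094–2115] proved that convergence is eventually quadratic if the discretized value function is concave and the optimal policy avoids the grid points. We remove both hypotheses. On quasi-uniform grids, a quadratic estimate with an explicit constant of order $h^{-2}$ holds at every step if the discretized value function is concave, and at all but an explicitly bounded number of steps otherwise. In the concave case, for fixed $\beta$, an error of order $h^2$ is reached in $2\log(1/h)/\log(1/\beta)+O(1)$ steps, and one fixed model requires this many. With two capital goods, there are grid-dependent models in which the number of exceptional steps is proportional to the number of grid points. Finally, we consider smooth, strictly supermodular, deterministic one-sector models in which small adjustments of capital are feasible and the golden rule is interior. For these, on quasi-uniform grids, the error after $n$ steps is at most $C(\rho^n+h^2)/(1-\beta)$, where $C$ and $\rho<1$ are independent of $\beta$, $h$, and the initial guess.

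**Key words.** policy iteration, quadratic convergence, piecewise linear interpolation, optimal growth, complexity

**AMS subject classifications.** 49M15, 65K05, 90C39, 90C40

**1. Introduction.** This paper asks how many steps the policy iteration algorithm of Howard (1960) needs to solve a discretized growth model. The usual explanation for its speed is that it is a form of Newton's method (Puterman and Brumelle (1979)). That explanation does not say when the quadratic phase begins, or how its onset depends on the grid and on the discount factor.

Santos and Rust (2004) studied these matters for piecewise linear interpolation. Assuming that the discretized value function is concave, they obtained a global estimate of order 1.5 (their Theorem 5.7). Assuming also that the optimal policy takes no grid point as a value, they obtained a quadratic estimate from some unspecified iteration onward (their Theorem 5.9). Without concavity they obtained superlinear convergence. Both assumptions are restrictive. Interpolation need not preserve concavity when there are several capital goods, and the kinks of an interpolant tend to attract maximizers to grid points.

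We work under their basic assumptions, namely a convex technology and a strongly concave return function. Theorem 5.2 shows that these alone imply quadratic convergence, in every dimension. The constant is explicit in the primitives, apart from a bounded number of exceptional steps. There are no such steps when the discretized value function is concave. Two examples show that the dependence on the grid is correct: one attains our iteration count up to an additive constant, and the other attains the order of our bound on the exceptional steps.

The first example also shows that the quadratic phase may begin only when the error has fallen to order $h^2$. Until then the algorithm may contract at the rate $\beta$, like successive approximations. Quadratic convergence therefore does not by itself explain the insensitivity to $\beta$ that Santos and Rust observed numerically. Theorem 5.6 proves such insensitivity for smooth, strictly supermodular, deterministic one-sector models satisfying Assumption 3 below. On quasi-uniform grids, an error of order $h^2/(1-\beta)$ is reached in $O(\log(1/h))$ steps, uniformly in $\beta$ and in the initial guess. The contraction bound gives only $O(\log(1/h)/(1-\beta))$ steps.

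Section 2 reviews related results. Sections 3 and 4 describe the model and the algorithm. Section 5 contains the convergence theorems, section 6 the two examples, and section 7 some closing comments.

**2. Background.** Several later papers treat policy iteration as a semismooth Newton method in the sense of Qi and Sun (1993). Bokanowski, Maroso, and Zidani (2009) prove superlinear convergence for compact control sets, and quadratic convergence for a class of problems quadratic in the control. Gargiani et al. (2022) prove local quadratic convergence for finite state and action spaces. The qualitative part of Theorem 5.2 is in the spirit of this theory, which gives no control over the onset of the quadratic phase.

The closest quantitative estimate that we know is Proposition 5.3 of Cho and Kim (2026). It is a quadratic bound with a constant of order $h^{-2}$ for a finite-difference scheme with artificial viscosity. It assumes that the optimal control is a unique, Lipschitz function of the gradient. In our setting the maximizer need be neither unique nor continuous in the value function.

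For finite problems, Ye (2011), Hansen, Miltersen, and Zwick (2013), and Scherrer (2016) bound the number of steps by showing that suboptimal actions are permanently eliminated. We borrow this idea to count exceptional steps. Their bounds grow with $1/(1-\beta)$, and with a discount factor close to one the number of steps can be exponential even for deterministic problems (Zhong and Ye (2026)). Both of our examples adapt a chain construction of Tsitsiklis, reported in section 2 of Santos and Rust (2004), to concave models.

De Brusse et al. (2024) obtain error bounds that do not blow up as $\beta\to1$, under stability assumptions and a bound on the cost of the initial policy. In Theorem 5.6 the initial policy is arbitrary and may lead to a wrong steady state. The main work is to show that the algorithm corrects that steady state at a uniform rate.

**3. The growth model.** The endogenous state $k$ lies in a convex polytope $K\subset\mathbb R^\ell$. The exogenous state $z$ lies in a convex polytope $Z$ and follows a weakly continuous transition probability $Q$. In deterministic models without an exogenous state we drop $z$. Bellman's equation is
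$$V^*(k,z)=\max_{y\in\Gamma(k,z)}\Big\{v(k,y,z)+\beta\int_Z V^*(y,z')\,Q(dz',z)\Big\},\qquad 0<\beta<1.$$
Let $\Omega=\{(k,y,z):y\in\Gamma(k,z)\}$. The following are the basic assumptions of Santos and Rust.

*Assumption 1.* The correspondence $\Gamma$ is continuous, with nonempty compact values in $K$. For each $z$, the section of $\Omega$ at $z$ is convex.

*Assumption 2.* The function $v$ is continuous on $\Omega$. For some $\eta>0$ and every $z$, the function $v(k,y,z)+\frac\eta2|y|^2$ is concave in $(k,y)$.

Here $|\cdot|$ is the Euclidean norm. We write $\operatorname{osc}v=\max v-\min v$.

**4. Policy iteration with piecewise linear interpolation.**

**4.1. The algorithm.** Triangulate $K$ and $Z$ face to face by simplices of diameter at most $h$. Let $w$ be the smallest width of a simplex in $K$, where the width is the least distance between two parallel hyperplanes enclosing it. For $\ell=1$, $w$ is the shortest grid interval. We call the grid *$\kappa$-uniform* if $w\ge h/\kappa$, and a family of grids quasi-uniform if $\kappa$ is fixed.

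A *node* is a pair $s=(k,z)$ of vertices, and $M$ is the number of nodes. Functions on the nodes are extended by linear interpolation in $k$ and in $z$, and $\|\cdot\|$ is the maximum norm. For such a function $V$, put
$$E_sV(y)=\int_ZV(y,z')\,Q(dz',z),\qquad TV(s)=\max_{y\in\Gamma(s)}\{v(k,y,z)+\beta E_sV(y)\}.$$
The function $E_sV$ is continuous on $K$ and affine on each simplex. The operator $T$ is a monotone contraction. Let $V^h$ be its fixed point and $g^h$ a corresponding maximizer.

A policy $g$ assigns to each node $s$ a point of $\Gamma(s)$. It defines a vector $v_g(s)=v(k,g(s),z)$ and a stochastic matrix $P_gV(s)=E_sV(g(s))$. From an arbitrary $V_0$, the algorithm repeats two steps.

(i) *Improvement:* choose any $g_n$ with $v_{g_n}+\beta P_{g_n}V_n=TV_n$.

(ii) *Evaluation:* solve $V_{n+1}=v_{g_n}+\beta P_{g_n}V_{n+1}$.

All upper bounds below hold for every choice of maximizers. We write $e_n=V^h-V_n$, and $N(\epsilon)$ for the first $n\ge1$ with $\|e_n\|\le\epsilon$.

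**4.2. Monotonicity and the loss function.** The first lemma is standard.

LEMMA 4.1. *For $n\ge1$ we have $V_n\le TV_n\le V_{n+1}\le V^h$, and*
$$0\le e_{n+1}\le\beta P_{g^h}e_n,\qquad (1-\beta)\|e_n\|\le\beta^{n-1}\operatorname{osc}v.\tag{4.1}$$

*Proof.* Since $V_n$ is the value of a policy, $V_n\le V^h$ and $V_n\le TV_n=v_{g_n}+\beta P_{g_n}V_n$. Iterating the monotone map $V\mapsto v_{g_n}+\beta P_{g_n}V$ gives $TV_n\le V_{n+1}$. Hence $V_{n+1}\ge v_{g^h}+\beta P_{g^h}V_n$, which is the first part of (4.1). The second follows because all policy values lie between $\min v/(1-\beta)$ and $\max v/(1-\beta)$. $\square$

Define the *loss* of an action $y\in\Gamma(s)$ by
$$A_s(y)=V^h(s)-v(k,y,z)-\beta E_sV^h(y).$$
It is nonnegative and vanishes at $g^h(s)$. Step (i) says that $g_n(s)$ minimizes $A_s+\beta E_se_n$. Step (ii) says that $e_{n+1}(s)=A_s(g_n(s))+\beta P_{g_n}e_{n+1}(s)$. Therefore
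$$\max_sA_s(g_n(s))\le\|e_{n+1}\|\le\frac1{1-\beta}\max_sA_s(g_n(s)).\tag{4.2}$$

**5. Convergence of the algorithm.**

**5.1. Quadratic convergence.** Instead of estimating the distance between transition matrices, we estimate the loss of the chosen action.

LEMMA 5.1. *Let $n\ge1$. Let $G\subset\Gamma(s)$ be a compact convex set containing $g_n(s)$ on which $A_s(y)-\frac\eta2|y|^2$ is convex. Then*
$$A_s(g_n(s))\le\min_GA_s+q_n,\qquad\text{where } q_n=\frac{2\beta^2}{\eta w^2}\|e_n\|^2.$$

*Proof.* The function $E_se_n$ takes values in $[0,\|e_n\|]$, so its gradient on each simplex has norm at most $\|e_n\|/w$. As $K$ is convex, this is a Lipschitz constant on $K$.

Let $y^*$ minimize $A_s$ on $G$, and put $d=|g_n(s)-y^*|$. Strong convexity and the minimizing property of $g_n(s)$ give
$$\frac\eta2d^2\le A_s(g_n(s))-A_s(y^*)\le\frac{\beta\|e_n\|}{w}\,d.$$
Thus $d\le2\beta\|e_n\|/(\eta w)$, and the right-hand side is at most $q_n$. $\square$

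For a node $s$ and a simplex $S\subset K$ meeting $\Gamma(s)$, define the *gap* $\mu(s,S)=\min_{S\cap\Gamma(s)}A_s$. Let $J$ be the number of distinct positive gaps, and let $\mu_0$ be the smallest of them ($\mu_0=\infty$ if $J=0$). Note that $J$ is at most $M$ times the number of simplices in $K$. Put
$$L=\frac{4\beta^2}{(1-\beta)\eta w^2},\qquad \tau=1+\frac{\log(2/(1-\beta))}{\log(1/\beta)}.$$
We call step $n\ge1$ *exceptional* if $\|e_{n+1}\|>L\|e_n\|^2$.

THEOREM 5.2. *Let Assumptions 1 and 2 hold, and let $V_0$ be arbitrary.*

(a) *If $V^h$ is concave in $k$, which is always the case for $\ell=1$, then*
$$\|e_{n+1}\|\le\frac{2\beta^2}{(1-\beta)\eta w^2}\,\|e_n\|^2\quad\text{for all }n\ge1.$$

(b) *In all cases, at most $J\tau$ steps are exceptional.*

(c) *In all cases, $\|e_{n+1}\|\le\max\{L,\beta^2/\mu_0\}\,\|e_n\|^2$ for all $n\ge1$.*

*Proof.* (a) Lemma 5.1 applies with $G=\Gamma(s)$, on which $\min A_s=0$. Now use (4.2). For $\ell=1$, the maximization in $T$ preserves concavity in $k$ by Assumptions 1 and 2, and so does linear interpolation on an interval. Hence $V^h=\lim_tT^t0$ is concave in $k$.

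(b) For each node choose a simplex $S_s$ containing $g_n(s)$, and let $\mu=\max_s\mu(s,S_s)$. Since $E_sV^h$ is affine on $S_s$, Lemma 5.1 applies with $G=S_s\cap\Gamma(s)$. By (4.2),
$$\mu\le\|e_{n+1}\|\le\frac{\mu+q_n}{1-\beta}.$$
If $\mu\le q_n$, the step is not exceptional. So at an exceptional step there is a positive gap $\mu$ with
$$\mu\le\|e_{n+1}\|\le\frac{2\mu}{1-\beta}.\tag{5.1}$$
By (4.1), each interval of this form contains $\|e_{n+1}\|$ for at most $\tau$ values of $n$.

(c) At an exceptional step, (5.1) and (4.1) give $\|e_{n+1}\|\le\|e_{n+1}\|^2/\mu_0\le\beta^2\|e_n\|^2/\mu_0$. $\square$

*Remark 5.3.* Part (c) gives the order of convergence in Theorem 5.9 of Santos and Rust without either of its additional hypotheses. Part (a) raises the exponent in their global Theorem 5.7 from 1.5 to 2 under the same hypotheses. Taking the geometric mean of (a) and $\|e_{n+1}\|\le\beta\|e_n\|$ recovers an estimate of order 1.5 with a constant of order $1/w$.

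COROLLARY 5.4. *Let Assumptions 1 and 2 hold on a $\kappa$-uniform grid with $h\le1$. Let $X$ be the number of exceptional steps, so that $X=0$ if $V^h$ is concave in $k$. For $0<\delta\le1/4$,*
$$N(\delta h^2)\le\frac{2\log(1/h)}{\log(1/\beta)}+\log_2\log_2\frac1\delta+X+C,$$
*where $C$ depends only on $\beta,\eta,\kappa$, and $\operatorname{osc}v$.*

*Proof.* Let $L'=\max\{L,h^{-2}\}\le Ch^{-2}$. By (4.1), $L'\|e_n\|\le1/2$ after $2\log(1/h)/\log(1/\beta)+C$ steps. Each later step that is not exceptional at least squares $L'\|e_n\|$, and no step increases it. After $i$ nonexceptional steps the error is at most $2^{-2^i}h^2$. $\square$

For smooth models with interior solutions, Santos and Vigo-Aguiar (1998) bound $\|V^*-V^h\|$ by a multiple of $h^2/(1-\beta)$. In that situation $V^h$ is nearly concave, and the count in Theorem 5.2(b) improves.

COROLLARY 5.5. *In the setting of Corollary 5.4, suppose that $|V^h-F|\le C_0h^2$ on $K\times Z$ for some continuous $F$ concave in $k$. Then $X\le CM$, where $C$ depends only on $\beta,\eta,\kappa,C_0,K$, and $\operatorname{osc}v$.*

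*Proof.* The function $A_s$ is within $C_0h^2$ of an $\eta$-strongly convex function. Suppose $A_s(y)\le h^2$. Evaluating that function at the midpoint of $y$ and $g^h(s)$ gives
$$|y-g^h(s)|^2\le(4+16C_0)h^2/\eta.$$
Each simplex has diameter at most $h$ and contains a ball of radius $w/(\ell+1)$, so only boundedly many simplices contain such a point $y$. Hence at most $CM$ gaps are $\le h^2$. By (5.1), at most $CM\tau$ exceptional steps have $\|e_{n+1}\|\le h^2$. By (4.1), at most $C(1+\log(1/h))\le CM$ steps have $\|e_{n+1}\|>h^2$. $\square$

**5.2. A rate independent of the discount factor.** We now treat the phase that precedes quadratic convergence in one-sector models. Subscripts on $v$ denote partial derivatives.

*Assumption 3.* There is no exogenous state, and $K=[k_-,k_+]$. The function $v$ is $C^2$ on $\Omega$, with $v_{12}>0$. For some $\delta_0>0$, the set $\Omega$ contains every $(k,y)\in K\times K$ with $|y-k|\le\delta_0$. The function $k\mapsto v(k,k)$ attains its maximum in the interior of $K$.

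For example, take $v(k,y)=u(f(k)-y)$ and $\Gamma(k)=\{y\in K:y\le f(k)-c_0\}$, with $u,f$ of class $C^2$, $u',f'>0$, and $u'',f''<0$. Assumptions 1–3 hold if $f(k)-k>c_0>0$ on $K$ and $f'=1$ at an interior point.

THEOREM 5.6. *Let Assumptions 1–3 hold. There are $C$ and $\rho<1$, depending only on $v$, $\Omega$, and $\kappa$, such that for every $\beta\in(0,1)$, every $\kappa$-uniform grid, and every $V_0$,*
$$(1-\beta)\|e_n\|\le C(\rho^n+h^2)\quad\text{for all }n\ge1.$$

*Remark 5.7.* An error of order $h^2/(1-\beta)$, which is the order of the discretization bound quoted above, is thus reached in $O(\log(1/h))$ steps. From there we may use (4.1) until the error is of order $(1-\beta)h^2$, and then Theorem 5.2(a). For $h\le1/2$ and $0<\delta\le1/4$ this gives
$$N(\delta h^2)\le C\log\frac1h+\frac{C}{1-\beta}\log\frac2{1-\beta}+\log_2\log_2\frac1\delta,$$
with $C$ independent of $\beta$.

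In the rest of this section, $c$ and $C$ denote positive constants depending only on $v$, $\Omega$, and $\kappa$. By (4.1), the theorem is immediate if $\beta$ is bounded away from one or $h$ is bounded away from zero. We therefore assume that $1-\beta$ and $h$ are small.

We first rewrite the problem in terms of costs, using a variant of the value-loss transformation of turnpike theory (cf. McKenzie (1986)). Let $\Phi'(k)=-v_2(k,k)/\beta$, and put
$$U(k)=(1-\beta)\Phi(k)-v(k,k),\qquad D(k,y)=\int_k^y\!\int_k^tv_{12}(x,t)\,dx\,dt.$$
The integration takes place in the triangle with vertices $(k,k),(k,y),(y,y)$, which lies in $\Omega$. Comparing values at $y=k$ and derivatives in $y$, we find
$$v(k,y)=\Phi(k)-\beta\Phi(y)-U(k)-D(k,y),\qquad c(y-k)^2\le D(k,y)\le C(y-k)^2.$$

As $\beta\to1$, the first two derivatives of $U$ converge uniformly to those of $-v(k,k)$. For $\beta$ near one, therefore, $c\le U''\le C$ and $U$ has an interior minimizer. We translate this point to $0$ and choose the additive constant in $\Phi$ so that $U(0)=0$. Then
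$$c|k|\le|U'(k)|\le C|k|,\qquad ck^2\le U(k)\le Ck^2.$$

Let $\Phi^h$ be the interpolant of $\Phi$, and put $\xi=\beta(\Phi-\Phi^h)$. The function $\xi$ vanishes at the nodes, satisfies $|\xi|\le Ch^2$, and has a Lipschitz constant $\lambda\le Ch$. Put $W_n=\Phi^h-V_n$. At a node $k$,
$$g_n(k)\ \text{ minimizes }\ D(k,y)+\xi(y)+\beta W_n(y),\tag{5.2}$$
and
$$W_{n+1}(k)=\sum_{t\ge0}\beta^t\,\mathbb E\,u_n(X_t),\qquad u_n(k)=U(k)+D(k,g_n(k))+\xi(g_n(k)).\tag{5.3}$$
Here $X_t$ is the Markov chain with matrix $P_{g_n}$ started at $k$. Given $X_t$, it moves to one of the nodes enclosing $g_n(X_t)$, with mean $g_n(X_t)$.

We measure progress by the least cost per period,
$$\gamma_n=(1-\beta)\min W_n.$$
For $n\ge1$ this sequence is nonincreasing and at most $C$. Let $r=\lceil2(k_+-k_-)/\delta_0\rceil$.

LEMMA 5.8. *The following hold for $n\ge1$.*

(a) *The policy $g_n$ is nondecreasing on the nodes.*

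(b) *If $p\le q$ are nodes with $g_n(p)\ge p$ and $g_n(q)\le q$, then $\gamma_{n+1}\le\max_{[p,q]}U+Ch^2$.*

(c) *At every node, $U(k)+D(k,g_{n-1}(k))\le\gamma_n+W_n(k)-\min W_n+Ch^2$. In particular, a node $\hat k$ minimizing $W_n$ satisfies $\hat k^2\le C(\gamma_n^++h^2)$.*

(d) *At every node, $W_{n+r}(k)\le\gamma_n^+/(1-\beta)+C(k^2+\gamma_n^++h^2)$.*

*Proof.* (a) This is the argument of Topkis (1978). Suppose that $k<k'$ and $y=g_n(k)>y'=g_n(k')$. Since $\Omega$ is convex and contains the diagonal, it contains $(k,y')$ and $(k',y)$. Adding the two optimality inequalities gives $v(k,y)+v(k',y')\ge v(k,y')+v(k',y)$, which contradicts $v_{12}>0$.

(b) Let $x$ be the largest node in $[p,q]$ with $g_n(x)\ge x$. Either $g_n(x)=x$, or the next node $x'\le q$ satisfies $x<g_n(x)\le g_n(x')<x'$. So $\{x\}$ or $\{x,x'\}$ is closed for the chain. On that set $u_n\le\max_{[p,q]}U+Ch^2$, and (5.3) applies.

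(c) Use $W_n(k)\ge u_{n-1}(k)+\beta\min W_n$.

(d) For $h\le\delta_0/2$, there is a feasible path of $r$ steps from $k$ to $\hat k$ through nodes lying between them. Each step costs at most $C(k^2+\hat k^2)$. Now use $V_{n+r}\ge T^rV_n$ and (c). $\square$

The next proposition is the core of the argument.

PROPOSITION 5.9. *There is $\varepsilon\in(0,1)$, depending only on $v$, $\Omega$, and $\kappa$, with the following property. If $1-\beta\le\varepsilon^5$, $n\ge1$, and $\gamma_n\ge\varepsilon^{-10}h^2$, then*
$$\gamma_{n+r+3}\le(1-\varepsilon^5)\gamma_n.$$

We first deduce the theorem. The contraction argument used for this is modeled on Lincoln and Rantzer (2006).

*Proof of Theorem 5.6.* We may assume $1-\beta\le\varepsilon^5$. Proposition 5.9 then gives
$$\gamma_n^+\le C(\rho_1^n+h^2)\tag{5.4}$$
for some $\rho_1<1$ depending only on $\varepsilon$ and $r$.

Write $H=h^2/(1-\beta)$, $P=P_{g^h}$, and $W^h=\Phi^h-V^h=\lim W_n$. On the nodes, $W^h\ge U-C_0h^2+\beta PW^h$ for a constant $C_0$. Hence $\widetilde W=W^h+C_0H$ satisfies $\widetilde W\ge U+\beta P\widetilde W$, and so $\widetilde W\ge U\ge0$.

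Letting $n\to\infty$ in Lemma 5.8(d) and using (5.4), we obtain $\widetilde W\le C_1(U+H)$ for a constant $C_1>1$. With $\rho_2=1-1/C_1$, it follows that
$$\beta P\widetilde W\le\widetilde W-U\le\rho_2\widetilde W+H.$$
Iterating this inequality yields $(\beta P)^tU\le(\beta P)^t\widetilde W\le C(\rho_2^t+H)$.

Lemma 5.8(d) and $W^h\ge-C_0H$ also give
$$e_{n+r}=W_{n+r}-W^h\le CU+C\,\frac{\gamma_n^++h^2}{1-\beta}.$$
By (4.1), $e_{2n+r}\le(\beta P)^ne_{n+r}$. Therefore
$$(1-\beta)\|e_{2n+r}\|\le C(\rho_1^n+\rho_2^n+h^2).$$
Since the errors are nonincreasing, the theorem follows. $\square$

The idea behind Proposition 5.9 is as follows. If $\gamma_n$ stalls, each policy must carry the state away from $0$ to one side. The next policy then retreats from that side by a definite amount. A third policy must reverse direction again, and this is incompatible with the location of the minimum of the cost function.

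*Proof of Proposition 5.9.* Throughout, $\varepsilon$ is taken small in terms of the constants $c$ and $C$, which do not depend on it. Write $\gamma_n=\sigma^2$, so that $h\le\varepsilon^5\sigma$ and $\sigma\le C$. Suppose that $\gamma_{n+r+3}>(1-\varepsilon^5)\sigma^2$. Let
$$I=[a,b]=\{k\in K:U(k)\le(1-2\varepsilon^5)\sigma^2\},$$
and let $k_0\in I$ be a node with $|k_0|\le h$. Lemma 5.8(b) implies the following.

(T) For $n+r\le j\le n+r+2$, there are no nodes $p\le q$ in $I$ with $g_j(p)\ge p$ and $g_j(q)\le q$.

*Step 1.* Let $j\in\{n+r,n+r+1\}$, and suppose that $g_j(k_0)\ge k_0$. We show that $U(b)=(1-2\varepsilon^5)\sigma^2$, that $g_{j+1}(k_0)<k_0$, and that
$$g_{j+1}(k)<b-\varepsilon^2\sigma\quad\text{at every node with }|k-b|\le\varepsilon\sigma.\tag{5.5}$$

By (T), $g_j(k)>k$ at every node of $[k_0,b]$. Hence $b<k_+$. This gives the stated value of $U(b)$, and $c\sigma\le b\le C\sigma$.

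Let $p$ and $p'$ be the largest nodes not exceeding $b-\varepsilon\sigma$ and $b-\varepsilon^2\sigma$, respectively. Then $k_0<b/2\le p<p'\le p+2\varepsilon\sigma$, and
$$U'\ge c\sigma\ \text{ on }[p,k_+],\qquad U(p')-U(p)\ge c\varepsilon\sigma^2,\qquad U(p')\ge(1-C\varepsilon^2)\sigma^2.\tag{5.6}$$

Let $X_t$ be the chain of $g_j$ started at $p$. Let $q$ be the first node above $p$ with $g_j(q)\le q$, and let $q^-$ be the preceding node. By monotonicity of $g_j$, the chain stays in $[p,q]$, and its only possible downward move is from $q$ to $q^-$. Put
$$\phi(k)=(\min\{k,q^-\}-p)^2.$$
Then $\phi(X_t)$ is nondecreasing, and
$$(X_{t+1}-X_t)^2\le2[\phi(X_{t+1})-\phi(X_t)]+2h^2.$$
Let $\Delta_t=\mathbb E[\phi(X_{t+1})-\phi(X_t)\mid X_t]\ge0$. Jensen's inequality gives
$$D(X_t,g_j(X_t))\le C\Delta_t+Ch^2.$$

Let $Y_t$ be the chain of $g_j$ started at a node $y\ge p'$. Generate both chains by inverting their transition distribution functions at the same uniform random variables. Since $g_j$ is nondecreasing and $g_j(p')>p'$, we have $Y_t\ge\max\{X_t,p'\}$ for all $t$.

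If $Y_t>X_t$, then (5.6) and $w\ge h/\kappa$ give $U(Y_t)-U(X_t)\ge c\sigma h$. Half of this difference absorbs all the terms of order $h^2$ in $u_j(Y_t)-u_j(X_t)$. If $Y_t=X_t$, the two costs are equal. In both cases,
$$u_j(Y_t)-u_j(X_t)\ge\tfrac12[U(Y_t)-U(X_t)]-C\Delta_t\ge\tfrac12[U(p')-U(X_t)]^+-C\Delta_t.$$
Put
$$G=\sum_t\beta^t\,\mathbb E[U(p')-U(X_t)]^+.$$
The term $t=0$ shows that $G\ge c\varepsilon\sigma^2$. Since $\phi(X_0)=0$, summation by parts in (5.3) gives
$$W_{j+1}(y)-W_{j+1}(p)\ge\frac G2-C(1-\beta)\sum_t\beta^t\,\mathbb E\,\phi(X_t).\tag{5.7}$$

We now bound the last term. For $k\ge p$, strong convexity of $U$ gives
$$\phi(k)\le2(p'-p)^2+2\big((k-p')^+\big)^2\le C\varepsilon^2\sigma^2+C[U(k)-U(p')]^+.$$
Moreover,
$$[U(k)-U(p')]^+=U(k)-U(p')+[U(p')-U(k)]^+.$$
By (5.3), the inequality $W_{j+1}\le W_{n+r}$, and Lemma 5.8(d),
$$(1-\beta)\sum_t\beta^t\,\mathbb E\,U(X_t)\le(1-\beta)W_{j+1}(p)+Ch^2\le(1+C\varepsilon^5)\sigma^2.$$
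Combining these three displays with (5.6), we obtain
$$(1-\beta)\sum_t\beta^t\,\mathbb E\,\phi(X_t)\le C\varepsilon^2\sigma^2+C(1-\beta)G.$$
Hence (5.7) yields, for small $\varepsilon$,
$$W_{j+1}(y)\ge W_{j+1}(p)+c\varepsilon\sigma^2.\tag{5.8}$$
By interpolation, (5.8) holds for all $y\in[p',k_+]$.

Let $k$ be a node with $|k-b|\le\varepsilon\sigma$. Since $|k-p|\le3\varepsilon\sigma\le\delta_0$, the action $p$ is feasible. In (5.2) it costs at most $C\varepsilon^2\sigma^2+\beta W_{j+1}(p)$. By (5.8), every action $y\ge p'$ costs more. Thus $g_{j+1}(k)<p'$, which proves (5.5). In particular $g_{j+1}(p')<p'$, and (T) gives $g_{j+1}(k_0)<k_0$. This completes Step 1.

The reflection $(k,y)\mapsto(-k,-y)$ preserves our assumptions, so the mirror image of Step 1 also holds.

*Step 2.* Let $j=n+r$. By symmetry we may suppose that $g_j(k_0)\ge k_0$. Apply Step 1 to $j$, and its mirror image to $j+1$. We obtain (5.5), the equalities $U(a)=U(b)=(1-2\varepsilon^5)\sigma^2$, and the inequality $g_{j+2}(k)>a+\varepsilon^2\sigma$ at every node with $|k-a|\le\varepsilon\sigma$. The interval $[a,a+h]$ contains a node, so (T) implies
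$$g_{j+2}(k)>k\quad\text{at every node of }[a-\varepsilon\sigma,b].\tag{5.9}$$

Let $\bar k$ be a node minimizing the piecewise linear function $\beta W_{j+2}(k)-\lambda k$. For $y>\bar k$ we have $\xi(y)\ge-\lambda(y-\bar k)$, and hence $\xi(y)+\beta W_{j+2}(y)\ge\beta W_{j+2}(\bar k)$. Since $D(\bar k,y)>0$, (5.2) gives
$$g_{j+2}(\bar k)\le\bar k.\tag{5.10}$$

By Lemma 5.8(c), a node minimizing $W_{j+2}$ lies within $C\sigma$ of $0$. Comparing $\bar k$ with that node gives $W_{j+2}(\bar k)-\min W_{j+2}\le Ch(|\bar k|+\sigma)$. A second use of Lemma 5.8(c) shows that
$$U(\bar k)+D(\bar k,g_{j+1}(\bar k))\le\sigma^2+Ch(|\bar k|+\sigma).$$
It follows that $|\bar k|\le C\sigma$, and then that
$$U(\bar k)+D(\bar k,g_{j+1}(\bar k))\le(1+C\varepsilon^5)\sigma^2.\tag{5.11}$$

Since $|U'|\ge c\sigma$ outside $I$, the node $\bar k$ lies within $C\varepsilon^5\sigma$ of $I$. By (5.9) and (5.10), we must have $b<\bar k\le b+\varepsilon\sigma$. Now (5.5) shows that the left-hand side of (5.11) is at least $(1-2\varepsilon^5+c\varepsilon^4)\sigma^2$. This is a contradiction for small $\varepsilon$. $\square$

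**6. Two examples.** In this section $\beta$ is fixed, and constants may depend on it.

**6.1. The iteration count is attained.** Choose an integer $R\ge2$ with $\beta R^2\ge2$. Choose a smooth function $\pi:[0,1]\to[0,1]$ with $\pi=0$ on $[0,1/2]$ and $\pi(1)=1$. Let $K=Z=[0,1]$ and
$$\Gamma(k,z)=[0,\min\{Rk,1\}],\qquad v(k,y,z)=\pi(z)k-\tfrac12y^2.$$
The exogenous state moves to $z/(1-z)$ if $z\le1/2$, and to $1$ otherwise. Assumptions 1 and 2 hold with $\eta=1$. We use uniform grids with $1/h$ an integer, and start from $V_0=0$.

THEOREM 6.1. *In this model, for all small $h$ and all $\delta\le1/4$ with $\log_2\log_2(1/\delta)\le h^{-1/4}$,*
$$N(\delta h^2)=\frac{2\log(1/h)}{\log(1/\beta)}+\log_2\log_2\frac1\delta+O(1),$$
*where the last term is bounded independently of $h$ and $\delta$. Moreover, any constant $L_h$ with $\|e_{n+1}\|\le L_h\|e_n\|^2$ for all $n\ge1$ satisfies $L_h\ge ch^{-2}$.*

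*Proof.* The upper bound is Corollary 5.4. For the lower bound, note that interpolation turns the exogenous motion into a nondecreasing Markov chain $Z_t$ on the grid. If $0<Z_t\le1/2$, then
$$|1/Z_{t+1}-(1/Z_t-1)|\le h/Z_0^2.$$

Let $n\ge1$ satisfy $(n+4)^3h\le1$. Choose a grid point $Z_0=z$ with $n+3\le1/z\le n+4$. Over $n+4$ periods the errors in the last display sum to at most one. Hence $Z_t\le1/2$ for $t\le n$, while $Z_t\ge1/2$ for some $t\le n+3$. In particular $Z_{n+4}=1$ almost surely.

We claim that $V_j(\cdot,z')=0$ whenever the chain started at $z'$ almost surely stays in $[0,1/2]$ at times $0,\dots,j-1$. This is true for $j=0$. If it is true for $j$, and $z'$ meets the condition for $j+1$, then the improvement step at $(k,z')$ maximizes $-y^2/2$ and selects $y=0$. The current return is then zero, and so are all later returns, because $\Gamma(0,\cdot)=\{0\}$. This proves the claim, and so $V_n(\cdot,z)=0$.

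Next, define piecewise linear functions by $f_0(k)=k$ and, at grid points,
$$f_{t+1}(k)=\max_{0\le y\le\min\{Rk,1\}}\{\beta f_t(y)-y^2/2\}.$$
We have $V^h(k,1)\ge k$. By induction, $V^h(\cdot,z')\ge f_t$ whenever the chain from $z'$ is almost surely at $1$ at time $t$. With $x_t=f_t(h)/h^2$, we conclude that
$$\|e_n\|\ge h^2x_{n+4}.\tag{6.1}$$
Since $f_t(0)=0$, the choice $y=\theta h$ gives
$$x_{t+1}\ge\beta\theta x_t-\theta^2/2\quad\text{for }0\le\theta\le1.\tag{6.2}$$

Let $m$ be the largest integer with $\varrho=R^mh\le\beta/2$. The path $h,Rh,\dots,R^mh$ and the inequality $\beta R^2\ge2$ give
$$f_m(h)\ge\beta^m\varrho-\frac12\sum_{i=1}^m\beta^{i-1}R^{2i}h^2\ge\beta^m\varrho-\beta^{m-1}\varrho^2\ge\frac{\beta^{m+1}}{4R}.$$
Using (6.2) with $\theta=1$, we obtain
$$x_t\ge\frac{\beta^{t+1}}{4Rh^2}-\frac1{2(1-\beta)}\quad\text{for }t\ge m.$$
Let $t_0$ be the largest integer for which the right-hand side is at least one. Then $t_0=2\log(1/h)/\log(1/\beta)+O(1)$. For small $h$ we have $t_0\ge m$, since $R^2>1/\beta$. Thus $x_{t_0}\ge1$.

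If $x_t\ge u$ with $0<u\le1$, then (6.2) with $\theta=\beta u$ gives $x_{t+1}\ge\beta^2u^2/2$. By (6.1),
$$\|e_{t_0+i-4}\|\ge h^2(\beta^2/2)^{2^i-1}\quad\text{whenever }i\ge0\text{ and }(t_0+i)^3h\le1.$$
The largest $i$ for which this bound exceeds $\delta h^2$ is $\log_2\log_2(1/\delta)+O(1)$. It satisfies the side condition when $h$ is small, and the lower bound follows.

Finally, $\|e_{t_0-4}\|\ge h^2$, whereas $\|e_{t_0-5}\|\le Ch^2$ by (4.1). Hence $L_h\ge ch^{-2}$. $\square$

**6.2. Exceptional steps with two capital goods.** Let $K=[-1,1]^2$ and $\Omega=K\times K$, with no exogenous state. Divide $K$ into squares of side $d$, with $1/d$ an integer, and cut each square along the diagonal parallel to $(1,1)$. Thus $h=\sqrt2\,d$.

THEOREM 6.2. *Fix $0<\alpha<\beta<1$. There are constants $c,\eta>0$ with the following property. For every small $h$, and every $\nu>0$ sufficiently small in terms of $h$, there are a smooth return function satisfying Assumption 2 with this $\eta$ and an initial guess such that*
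$$\|e_n\|=\nu\alpha^n\quad\text{for }0\le n\le cM.$$
*The return function is within $O(h)$ of a fixed quadratic function in the $C^2$ norm, and $V^h$ is within $O(h^2)$ of a concave function.*

For small $\nu$, all the steps $1\le n\le cM-1$ are exceptional, so the order $M$ in Corollary 5.5 is correct. The theorem also shows that, when $V^h$ is not concave, no constant depending only on $\beta$, $\eta$, the grid, and the $C^2$ norm of $v$ can serve at every step.

*Proof.* We first build a model with exact ties between nodes, and then break the ties along a long path. Let $\lambda=2/(1-\beta)$, choose an integer $q\ge13\lambda/\beta$, and put
$$B=\begin{pmatrix}q&q+1\\1&1\end{pmatrix},\qquad\zeta=(d/2,d/2),\qquad F(k)=-|Bk|^2.$$
The matrix $B$ maps $\mathbb Z^2$ onto itself. It maps every edge of the triangulation to a segment of length between $qd$ and $3qd$. Define
$$v^0(k,y)=F(k)-\beta F(y)-\lambda\big(|B(k+y)-\zeta|^2-d^2/2\big).$$
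The Hessian of $v^0$ does not depend on $d$. It is negative definite because $(1+\lambda)(\lambda-\beta)-\lambda^2=2-\beta>0$.

Let $F^h$ be the interpolant of $F$. At a node $k$, put
$$A_k^0(y)=F(k)-v^0(k,y)-\beta F^h(y)=\beta(F-F^h)(y)+\lambda\big(|B(k+y)-\zeta|^2-d^2/2\big).$$
Write $y=\sum_i\theta_iy_i$ in a triangle containing it, with largest weight $\theta_1=1-t\ge1/3$. Then
$$(F-F^h)(y)=\sum_{i<j}\theta_i\theta_j|B(y_i-y_j)|^2\ge tq^2d^2/3.$$
We also have $|B(k+y_1)-\zeta|\ge d/\sqrt2$ and $|B(y-y_1)|\le3qdt$. Therefore
$$A^0_k(y)\ge tqd^2\big(\beta q/3-3\sqrt2\,\lambda\big),$$
and the factor in parentheses is positive.

Call nodes $k$ and $y$ *adjacent* if $B(k+y)\in\{0,d\}^2$. The node $-k$ is always adjacent to $k$. We have shown that $A_k^0\ge0$, with equality exactly at the nodes adjacent to $k$. By the last display and compactness, $A_k^0(y)$ is at least a positive multiple of the distance from $y$ to those nodes.

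The adjacency graph contains a square grid $\{0,\dots,n_0\}^2$ with $n_0\ge c/d$ and $n_0$ even. To see this, put
$$x_{ij}=\Big(n_0+1+\frac{i+j}2,\ n_0+1+\frac{i-j}2\Big).$$
Send $(i,j)$ to the node $k$ with $Bk/d=x_{ij}$ if $i+j$ is even, and with $Bk/d=(\frac12,\frac12)-x_{ij}$ if $i+j$ is odd. This map is injective and sends neighbors to adjacent nodes. Its image lies in $K$ if $n_0d$ is below a fixed constant.

Within columns $1,\dots,n_0-1$, traverse rows $1,3,\dots,n_0-1$ in alternating directions, joining them at their ends. This gives a path $k_0,\dots,k_m$ with $m\ge cM$. Let $O$ be the rest of the embedded grid. Every point of the embedded grid has a neighbor in $O$.

Give each node one adjacent *designated successor*:

- for $k_i$ with $i\ge1$, it is $k_{i-1}$;
- for $k_0$ and for each point of $O$, it is a neighbor in $O$;
- for any other node $k$, it is $-k$.

For $i\ge1$, also choose a neighbor $o_i\in O$ of $k_i$. Let $\psi$ be a smooth function on $K\times K$ with the following values at ordered adjacent pairs. It is $0$ at each node paired with its designated successor, $\alpha^i$ at $(k_i,o_i)$, and $1$ at all other adjacent pairs. Take $v=v^0-\nu\psi$. For small $\nu$, Assumption 2 and the stated $C^2$ bound hold.

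If $V=F^h-e$ with $\|e\|\le\nu$, the improvement step minimizes $A_k^0(y)+\nu\psi(k,y)+\beta e(y)$. The last two terms have Lipschitz constant $O(\nu)$ for fixed $d$. For small $\nu$, every minimizer is therefore a node adjacent to $k$. Taking $e=0$ shows that $V^h=F^h$, which is within $O(h^2)$ of $F$.

Choose $V_0$ so that $e_0(k_i)=\nu\alpha^i$ and $e_0=0$ at all other nodes. We claim that for $0\le n\le m$,
$$0\le e_n\le\nu\alpha^n,\qquad e_n=0\ \text{ on }O\cup\{k_i:i<n\},\qquad e_n(k_i)=\nu\alpha^i\ \text{ for }i\ge n.$$
Suppose that this holds for some $n<m$. An action with $\psi=1$ costs at least $\nu$, and a designated successor costs at most $\beta\nu$. So $k_0$ and all nodes off the path choose their designated successors. For $1\le i\le n$, the node $k_i$ chooses $k_{i-1}$, at cost zero. For $i>n$, it chooses $o_i$, because $\nu\alpha^i<\beta\nu\alpha^{i-1}$.

Evaluating this policy gives the claimed values of $e_{n+1}$ on the embedded grid. Any other node incurs no loss before its trajectory enters that grid, so its error is at most $\nu\alpha^{n+1}$. This proves the claim and the theorem. $\square$

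**7. Concluding remarks.** With piecewise linear interpolation, a convex technology and a strongly concave return function suffice for quadratic convergence of policy iteration. Concavity of the discretized value function affects when that convergence begins. For fixed $\beta$ and quasi-uniform grids, the worst-case delay is logarithmic in $1/h$ when this function is concave. With two capital goods, the delay can be proportional to the number of nodes. In the one-sector models of Assumption 3, the error falls to order $h^2/(1-\beta)$ at a rate that depends on neither the grid size nor the discount factor.

Some questions remain open. Our lower bounds concern the dependence on the grid for fixed $\beta$, and we do not claim that the dependence on $\beta$ in Theorem 5.2 is optimal. The example of Theorem 6.1 has an exogenous state and boundary maximizers, so it does not show that $\log(1/h)$ steps are necessary under Assumption 3. Finally, we do not know whether the middle term in Remark 5.7, which covers errors between $h^2/(1-\beta)$ and $(1-\beta)h^2$, can be replaced by a multiple of $\log(2/(1-\beta))$.
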